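# Self-controlled Case Series with Hidden Changes in Baseline Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-controlled case series (SCCS) design removes time-invariant confounding, but its causal justification requires that time-varying confounders are measured. We ask how far this requirement can be relaxed. We consider Poisson event counts on a fixed time grid with a common rate ratio. Each individual's positive baseline rate may change at most $J$ times, by unobserved amounts and at unobserved times that may coincide with treatment. If exposure switches on and off sufficiently often, cases with exactly $s_J=\lceil(4J+2)/3\rceil$ events identify the causal rate ratio. Cases with fewer events do not identify it in general, under any treatment schedule. With sufficiently many switches, a bounded log rate ratio, and baseline rates within a constant factor of $\lambda\le1$ events per follow-up period, the minimax estimation error in a cohort of size $N$ has order $\min\{1,(N\lambda^{s_J})^{-1/(4J+2)}\}$. The same rate governs tests of no effect.

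## 1. Introduction

An individual's risk of an adverse event can change for reasons that are never recorded. A child enters day care, for example, or an adult develops an undiagnosed chronic illness. If such a change prompts or postpones vaccination, then comparing the individual with themselves no longer isolates the effect of the vaccine.

The SCCS design (Farrington, 1995) is built on such comparisons. Perényi, Piccininni and Stensrud (2026) showed that it identifies the rate ratio of a target trial, under conditions that allow unmeasured time-fixed confounders but require all time-varying confounders to be measured. Existing adjustments for unknown time effects borrow information across individuals (Farrington and Whitaker, 2006; Denz et al., 2026). They do not cover changes that are specific to an individual and aligned with that individual's treatment.

When only a few such changes occur, a natural remedy is to let several comparisons vote. This idea comes from work on invalid instruments, where a valid majority identifies the effect (Han, 2008; Kang et al., 2016). Sun, Liu and Tchetgen Tchetgen (2023) obtain moment conditions from products that must contain a valid factor, and we borrow this device. Applied to an SCCS with $J$ hidden changes, it calls for cases with $2J+1$ events.

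Related thresholds are known for finite mixtures. Identifying $k$ components takes $2k-1$ observations per group (Vandermeulen and Scott, 2019), and moment matching yields the rate $n^{-1/(4k-2)}$ for the mixing distribution (Heinrich and Kahn, 2018; Wu and Yang, 2020). These results do not apply here, because the number of latent types is unrestricted.

In this work, we show that $2J+1$ is not the right threshold. In the Poisson model with a common rate ratio and sufficiently many exposure switches, the exact number of events required is $\lceil(4J+2)/3\rceil$. The saving arises because events can also be used to locate hidden changes. Our main construction shows that no further saving is possible, whatever the schedule. It also gives a minimax lower bound, which we match under boundedness conditions.

## 2. A motivating target trial

We use the notation of Perényi et al. (2026). Let $A_k$ indicate vaccination at time $k\in\{1,\dots,t\}$ and let $Y_k$ count the events at that time. Overbars denote histories and superscripts denote potential outcomes. The vaccine acts for $m\le t$ time points. We write $V_k=1$, and call time $k$ exposed, if a dose was given at one of the times $k-m+1,\dots,k$.

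The target trial compares one dose at time 1 with no vaccination.

**Definition 1 (Cumulative rate ratio).**
$$
CRR_m=\frac{\sum_{k=1}^m E[Y_k^{(1,0,\dots,0)}]}{\sum_{k=1}^m E[Y_k^{(0,\dots,0)}]}.
$$

## 3. Data generation

Consider a cohort of $N$ independent and identically distributed individuals. Those with $S_t=\sum_kY_k>0$ are the cases. Let $U$ be an unmeasured time-fixed covariate, and let $W_k$ be an unmeasured time-varying covariate that treatment does not affect. We work within one level of any measured covariates; alternatively, these can be included in $W_k$.

**Assumption 1 (Common rate ratio).** There are a constant $\rho>0$ and integrable baseline rates $b_k=b(U,W_k)$ such that
$$
E[Y_k^{\bar a_k}\mid U,\overline W_t]=\rho^{v_k}b_k,
$$
where $v_k$ is the value of $V_k$ induced by $\bar a_k$. Each individual has either $b_k>0$ for all $k$ or $b_k=0$ for all $k$, and the former has positive probability.

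Summing over $k\le m$ gives $CRR_m=\rho$.

**Assumption 2 (Poisson outcomes).** Given $(U,\overline W_t,\overline A_t)$, the counts $Y_1,\dots,Y_t$ are independent and Poisson with means $\mu_k=\rho^{V_k}b_k$.

This is the standard SCCS outcome model, conditional on $W$ as well as $U$. Perényi et al. derive it as a limit under causal assumptions, which include that events do not affect later treatment. We replace their requirement that $W$ is measured by the following.

**Assumption 3 (At most $J$ hidden changes).** Almost surely, $W_k\ne W_{k-1}$ for at most $J$ values of $k\in\{2,\dots,t\}$.

The times, sizes and directions of the changes may differ between individuals and may be arbitrarily associated with treatment. We do not assume treatment positivity given $W$.

Throughout, we condition on the treatment history, so that $\overline V_t=v$ is a fixed vector, called the *schedule*. Let
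$$
K=\#\{k\ge2:v_k\ne v_{k-1}\}
$$
be its number of *switches*. An isolated risk window in the interior of follow-up contributes two switches.

## 4. Identification

Let $x_k=\mu_k/\sum_l\mu_l$ be an individual's normalized rates. Given $x$ and $S_t=s$, the counts are multinomial. In multi-index notation,
$$
P(\overline Y_t=y\mid S_t=s)=\frac{s!}{y!}\,E[x^y\mid S_t=s],\qquad |y|=s. \tag{1}
$$
Cases with $s$ events therefore reveal exactly the conditional moments of $x$ of degree $s$.

To fix ideas, take $J=1$ and two doses. Let $z_0,\dots,z_4$ be the normalized rates at five ordered times, where $z_1$ and $z_3$ belong to the two risk windows and the other times are unexposed. If $z_3\ne z_1$, the individual's only change occurred between these two times. Then $z_1=\rho z_0$ and $z_3=\rho z_4$. Consequently,
$$
\rho=\frac{E[(z_3-z_1)^2\mid S_t=2]}{E[(z_3-z_1)(z_4-z_0)\mid S_t=2]} \tag{2}
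$$
whenever the numerator is positive. If it is zero, almost no case has a change in baseline rate between the two times, and $\rho=E[z_1z_2\mid S_t=2]/E[z_2^2\mid S_t=2]$.

Two events thus suffice, where a majority vote would use three. The difference $z_3-z_1$ acts as a negative control (Lipsitch, Tchetgen Tchetgen and Cohen, 2010). When it detects the change, it also shows that the comparisons on either side are valid. This argument extends to several changes.

**Proposition 1 (Sufficient number of events).** Suppose that Assumptions 1–3 hold. Let $j$ be an integer with $0\le j\le(2J+1)/3$, and suppose that $K\ge 2J+1+jJ$. Then $CRR_m$ is identified from the distribution of $\overline Y_t$ among cases with exactly $2J+1-j$ events.

The case $j=0$ is the majority vote. The largest permitted $j$ gives the numbers of events and switches
$$
s_J=\Big\lceil\frac{4J+2}{3}\Big\rceil,\qquad K_J=2J+1+J\Big\lfloor\frac{2J+1}{3}\Big\rfloor .
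$$
Each negative control lowers the required number of events by one, but uses two of the events that remain. This is why the argument stops at $s_J$. The next result shows that every argument must stop there.

**Proposition 2 (Necessary number of events).** Let $J\ge1$ and fix any schedule.

1. For every sufficiently small $\delta>0$, there are two populations satisfying Assumptions 1–3, with $CRR_m=1$ and $CRR_m=1+\delta$, that have the same distribution of $\overline Y_t$ given $1\le S_t<s_J$.
2. If $K\le2J$, then for any $\rho,\rho'>0$ there are two such populations, with $CRR_m=\rho$ and $CRR_m=\rho'$, that have the same distribution of $\overline Y_t$.

Hence $2J+1$ switches are necessary and sufficient for identification from the full case series. When $K\ge K_J$, the exact threshold for the number of events is $s_J$. The proofs are in Appendices A and C.

## 5. Estimation

To describe how precision depends on the rarity of the outcome, fix $M\ge2$ and let $0<\lambda\le1$. Let $\mathcal M(\lambda)$ contain the populations that follow the given schedule, satisfy Assumptions 1–3, and have
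$$
\frac1M\le\rho\le M,\qquad \frac{\lambda}{Mt}\le b_k\le\frac{M\lambda}{t}\quad\text{for all }k .
$$
Let $\mathcal W_J$ be the set of vectors $w\in\mathbb R^t$ with $w_k\ne w_{k-1}$ for at most $J$ indices $k$. Let $\mathcal Q_r$ be the set of mixtures of multinomial distributions with $s_J$ trials and probabilities proportional to $r^{v_k}w_k$, where $w\in\mathcal W_J\cap[1/M,M]^t$.

Let $\widehat P$ be the empirical distribution of $\overline Y_t$ among cases with exactly $s_J$ events. Define $\hat\rho$ as the smallest minimizer of
$$
r\longmapsto\min_{Q\in\mathcal Q_r}\|\widehat P-Q\|_1,\qquad r\in[1/M,M],
$$
and put $\hat\rho=1$ if there are no such cases. The minima exist by compactness and continuity. This estimator uses neither $N$ nor $\lambda$.

**Proposition 3 (Minimax rate).** Put
$$
r_N=\min\big\{1,\,(N\lambda^{s_J})^{-1/(4J+2)}\big\}.
$$
There are constants $c,C>0$, depending only on $t$, $J$ and $M$, such that the following hold for all $N\ge1$ and $0<\lambda\le1$.

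1. For every schedule and every estimator $\tilde\rho$, even one that uses the whole cohort,
$$\sup_{\mathcal M(\lambda)}E|\tilde\rho-CRR_m|\ge c\,r_N .$$
2. If $K\ge K_J$, then
$$\sup_{\mathcal M(\lambda)}E|\hat\rho-CRR_m|\le C\,r_N .$$

The first values are as follows.

| Hidden changes $J$ | Events required, $s_J$ | Sufficient switches, $K_J$ | Rate when $N\lambda^{s_J}\ge1$ |
|:-:|:-:|:-:|:-:|
| 0 | 1 | 1 | $(N\lambda)^{-1/2}$ |
| 1 | 2 | 4 | $(N\lambda^2)^{-1/6}$ |
| 2 | 4 | 7 | $(N\lambda^4)^{-1/10}$ |
| 3 | 5 | 13 | $(N\lambda^5)^{-1/14}$ |
| 4 | 6 | 21 | $(N\lambda^6)^{-1/18}$ |

*Remark 1.* These are worst-case rates. By (1), formula (2) is a ratio of two observable means, so it can be estimated at the parametric rate in any fixed population where its numerator is positive. The difficult populations are those whose hidden changes are small, of the same order as the effect.

## 6. Testing

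Perényi et al. show that tests can dispense with several assumptions used for estimation. We therefore ask whether testing also avoids the cost of hidden changes.

**Hypothesis 1 (Sharp null).** The potential outcomes are the same under all treatment histories.

Exact validity is easy to obtain. Suppose that there are $J+1$ disjoint intervals of consecutive time points, each containing equally many exposed and unexposed points. Call a case *eligible* if it has exactly one event in each interval. Call an eligible case *odd* if an odd number of these $J+1$ events are exposed.

**Proposition 4 (An exact test).** Under Assumptions 1–3 and Hypothesis 1, given that $n$ cases are eligible, the number of odd cases is $\mathrm{Binomial}(n,1/2)$.

If there are in fact no hidden changes, an eligible case is odd with probability $\frac12-\frac12\{(1-\rho)/(1+\rho)\}^{J+1}$. The two-sided binomial test is then consistent against every $\rho\ne1$. Uniform power, however, is as hard to obtain as an accurate estimate.

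**Proposition 5 (Limits on power).** There are $\delta_0,C>0$, depending only on $t$, $J$ and $M$, with the following properties.

1. For every schedule and $0<\delta\le\delta_0$, some population in $\mathcal M(\lambda)$ with $CRR_m=1+\delta$ has the following property. Every test of Hypothesis 1 that has level $\alpha$ over $\mathcal M(\lambda)$ has power at most
$$\alpha+C(N\lambda^{s_J})^{1/2}\delta^{2J+1}$$
against it.
2. If $K\ge K_J$, the test that rejects when $|\hat\rho-1|>Cr_N/\alpha$ has level $\alpha$ over $\mathcal M(\lambda)$. Its power is at least $1-\alpha$ in every population in $\mathcal M(\lambda)$ with $|CRR_m-1|>2Cr_N/\alpha$.

## 7. Discussion

The SCCS design can tolerate an unmeasured time-varying confounder that changes a bounded number of times. It then needs recurrent events and repeated exposure, and the loss of precision is substantial. With one hidden change, the cohort size required for error $\delta$ rises from order $\lambda^{-1}\delta^{-2}$ to order $\lambda^{-2}\delta^{-6}$. Observing the non-cases does not improve this order.

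Our positive results rely on a common rate ratio and on conditionally independent Poisson counts. They do not cover outcomes in which one event triggers another. The time grid is fixed, and the constants depend on its size. Finally, $K_J$ switches are sufficient, but we have not shown that this many are necessary. For $2J+1\le K<K_J$, we show only that the event threshold lies between $s_J$ and the value given by Proposition 1.

---

# Supplementary Materials

Products and quotients of vectors are taken coordinatewise. The value of $C$ may change from line to line.

## A. A stability inequality

Let $\mathcal X_r$ be the set of strictly positive probability vectors $x$ with $(x_k/r^{v_k})_k\in\mathcal W_J$.

**Lemma S1.** Let $j$ and $K$ be as in Proposition 1, and put $s=2J+1-j$. Let $\rho,\rho'\in[1/M,M]$, and let $G$ and $G'$ be probability measures on $\mathcal X_\rho$ and $\mathcal X_{\rho'}$. Let $\eta$ be the $\ell_1$ distance between the corresponding mixtures of multinomial distributions with $s$ trials. Then
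$$
|\rho-\rho'|^{2J+1}\int(\min_kx_k)^s\,dG\le C\eta,
$$
where $C$ depends only on $J$ and $M$.

*Proof.* Put $\delta=|\rho-\rho'|$. By (1), a homogeneous polynomial $f$ of degree $s$ with coefficients bounded by $C$ satisfies
$$
\Big|\int f\,dG-\int f\,dG'\Big|\le C\eta. \tag{3}
$$

*Step 1: contrasts.* Choose times $k_0<\dots<k_K$, one in each run of constant $v$, and put $z_p=x_{k_p}$. For $e=1,\dots,K$, *link* $e$ joins $e-1$ and $e$. Write $z_e^+$ and $z_e^-$ for the rates at its exposed and unexposed endpoints, and define
$$
\Gamma_e(r)=z_e^+-rz_e^-,\qquad D_p=z_{p+1}-z_{p-1}.
$$
At any point of $\mathcal X_r$, at most $J$ of the contrasts $\Gamma_e(r)$ are nonzero. Direct calculation gives
$$
\Gamma_{p+1}(r)-\Gamma_p(r)=\begin{cases}D_p,&v_{k_p}=0,\\-rD_p,&v_{k_p}=1,\end{cases} \tag{4}
$$
and
$$
(\rho'-\rho)z_e^-=\Gamma_e(\rho)-\Gamma_e(\rho'),\qquad
(\rho'-\rho)z_e^+=\rho'\Gamma_e(\rho)-\rho\Gamma_e(\rho'). \tag{5}
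$$

*Step 2: a test polynomial.* The hypotheses give $s\ge2j$ and $K\ge j(J+3)+(s-2j)$. We can therefore choose $j$ disjoint groups of $J+3$ consecutive links, together with $s-2j$ further links. Let $I_i$ consist of the $J+1$ interior links of group $i$. Let $\omega$ be the product of $z_e^-$ over the further links. The polynomial
$$
R=\omega\prod_{i=1}^j\ \sum_{e\in I_i}\Gamma_e(\rho')^2
$$
is homogeneous of degree $s$.

On $\mathcal X_\rho$, each $I_i$ contains a link with $\Gamma_e(\rho)=0$, and there $|\Gamma_e(\rho')|=\delta z_e^-$. Hence
$$
R\ge\delta^{2j}(\min_kx_k)^s\quad\text{on }\mathcal X_\rho. \tag{6}
$$
On $\mathcal X_{\rho'}$, each $I_i$ contains a link with $\Gamma_e(\rho')=0$. Telescoping from this link by (4), and using the Cauchy–Schwarz inequality, gives
$$
R\le C\sum_{\mathbf p}R_{\mathbf p}\quad\text{on }\mathcal X_{\rho'},\qquad
R_{\mathbf p}=\omega\prod_{i=1}^jD_{p_i}^2. \tag{7}
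$$
The sum is over $\mathbf p=(p_1,\dots,p_j)$ with $p_i,p_i+1\in I_i$.

*Step 3: decomposing $R_{\mathbf p}$.* Write $D_p^2=D_pz_{p+1}-D_pz_{p-1}$. Here $z_{p+1}$ is an endpoint of link $p+2$, and $z_{p-1}$ is an endpoint of link $p-1$. Both links lie in the same group as links $p$ and $p+1$.

Thus $R_{\mathbf p}$ is a signed sum of terms, each equal to $\prod_iD_{p_i}$ times a product of
$$q=s-j=2(J-j)+1$$
rates. These rates are endpoints of $q$ distinct links, none of which is a link $p_i$ or $p_i+1$.

Multiply by $(\rho'-\rho)^q$ and substitute (5) for each of the $q$ rates. In every resulting product, at least $J-j+1$ of the $q$ contrasts have the same argument $r\in\{\rho,\rho'\}$. Such a product vanishes on $\mathcal X_r$. Indeed, if it were nonzero, those $J-j+1$ contrasts would be nonzero. By (4), each $D_{p_i}\ne0$ would supply another nonzero contrast $\Gamma_e(r)$, giving $J+1$ in total.

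It follows that $\delta^qR_{\mathbf p}=f+g$, where $f$ vanishes on $\mathcal X_\rho$ and $g$ vanishes on $\mathcal X_{\rho'}$. Both are homogeneous of degree $s$, with bounded coefficients. By (3),
$$
\delta^q\int R_{\mathbf p}\,dG'=\int f\,dG'-\int f\,dG\le C\eta. \tag{8}
$$

*Step 4: conclusion.* Applying (6), (3), (7) and (8) in turn,
$$
\delta^{q+2j}\int(\min_kx_k)^s\,dG\le\delta^q\int R\,dG\le\delta^q\int R\,dG'+C\eta\le C\eta .
$$
Since $q+2j=2J+1$, the lemma follows. ∎

**Proof of Proposition 1.** Take two populations with rate ratios $\rho$ and $\rho'$ and the same distribution of $\overline Y_t$ given $S_t=s$. Their conditional distributions of $x$ are probability measures on $\mathcal X_\rho$ and $\mathcal X_{\rho'}$. Apply Lemma S1 with $\eta=0$ and $M$ large enough. The integral is positive, so $\rho=\rho'$. ∎

## B. Construction of the matched populations

The lower bounds require two properties at once. Moments of degree below $s_J$ must agree exactly, and higher moments must agree up to an error of order $\delta^{2J+1}$. For a polynomial $f$, let $\|f\|$ denote its largest absolute coefficient.

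**Lemma S2.** There are $\delta_0,C>0$, depending only on $t$ and $J$, with the following property. For every schedule $v$ and $0<\delta\le\delta_0$, there are finitely supported probability measures $\nu_0$ on $\mathcal W_J$ and $\nu_1$ on $(\mathbf 1+\delta v)\mathcal W_J$ such that:

- (a) both are supported within distance $C\delta$ of $\mathbf 1$;
- (b) $\int f\,d\nu_0=\int f\,d\nu_1$ whenever $\deg f<s_J$;
- (c) $|\int f\,d\nu_0-\int f\,d\nu_1|\le C\delta^{2J+1}\|f\|$ whenever $\deg f\le2J$.

*Proof.* We first construct linear functionals $L_0,L_1$ that satisfy (b) and (c), and then represent them by probability measures. All polynomials $f$ below have degree at most $2J$. This covers (b), since $s_J-1\le2J$.

*Step 1: a two-point formula.* For $n\ge0$, put $c_{n,a}=\binom na(2n-a)!/(2n)!$, so that $c_{n,0}=1$. Define
$$
O_n^0g=\sum_{a=0}^nc_{n,a}g^{(a)}(0),\qquad O_n^1g=\sum_{a=0}^n(-1)^ac_{n,a}g^{(a)}(1).
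$$
Repeated integration by parts gives the classical Hermite–Obreschkoff formula (Obreschkoff, 1940):
$$
O_n^1g-O_n^0g=\frac1{(2n)!}\int_0^1\tau^n(\tau-1)^n\,g^{(2n+1)}(\tau)\,d\tau. \tag{9}
$$

*Step 2: the functionals.* Let $h_e(k)=\mathbb I(k\ge e)$ for $e=1,\dots,t$. These vectors form a basis of $\mathbb R^t$. A vector $\sum_e\xi_eh_e$ lies in $\mathcal W_J$ exactly when at most $J$ of $\xi_2,\dots,\xi_t$ are nonzero.

Put $u_\tau=\mathbf 1+\tau\delta v$ and define the differential operators
$$
\mathcal D_{e,\tau}=\sum_{k,l=1}^t h_e(\min(k,l))\,u_\tau(\max(k,l))\,\frac{\partial^2}{\partial x_k\,\partial x_l}. \tag{10}
$$
Their coefficients do not depend on $x$ and are affine in $\tau\delta$.

They also have a second representation. Expand $h_e/u_\tau=\sum_d\gamma_{e,d}(\tau)h_d$, where the functions $\gamma_{e,d}$ are smooth near $[0,1]$. Since
$$
u_\tau(\max(k,l))=\frac{u_\tau(k)u_\tau(l)}{u_\tau(\min(k,l))},\qquad h_d(\min(k,l))=h_d(k)h_d(l),
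$$
we obtain
$$
\mathcal D_{e,\tau}=\sum_d\gamma_{e,d}(\tau)\,\partial_{u_\tau h_d}^2, \tag{11}
$$
where $\partial_h$ is the derivative in direction $h$. Representation (10) will control the degree in $\tau$, and (11) will control the number of changes.

Next, draw $T$ uniformly from the subsets of $\{2,\dots,t\}$ of size at most $J$. Given $T$, let $\zeta_e$ be independent and uniform on $[-1,1]$ for $e\in T\cup\{1\}$, and let $\zeta_e=0$ otherwise. Put $\varepsilon=\delta/\kappa$, where the constant $\kappa>0$ is chosen in Step 5.

For multi-indices $\beta\in\{0,1,\dots\}^t$ with $|\beta|\le J$, and for $i=0,1$, define
$$
g_\beta(\tau)=\Big(\prod_e\mathcal D_{e,\tau}^{\beta_e}f\Big)(u_\tau),\qquad
L_if=\sum_{|\beta|\le J}\varepsilon^{2|\beta|}\,\frac{E[\zeta^{2\beta}]}{(2\beta)!}\;O^i_{J-|\beta|}g_\beta .
$$
In particular, $L_01=L_11=1$.

*Step 3: the functionals satisfy (b) and (c).* Put $j=|\beta|$. Suppose first that $\deg f=s<s_J$. Then $3s\le4J+1$, which implies $s+\lfloor s/2\rfloor\le2J$.

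If $2j>s$, then $g_\beta=0$. Otherwise, by (10), $g_\beta$ is a polynomial in $\tau$ of degree at most
$$
j+(s-2j)=s-j\le2(J-j).
$$
In both cases the right side of (9) vanishes with $n=J-j$. Therefore $L_0f=L_1f$.

For general $f$, the function $g_\beta$ is a polynomial in $\tau\delta$, of bounded degree and with coefficients bounded by $C\|f\|$. Hence
$$
\sup_{0\le\tau\le1}\big|g_\beta^{(2(J-j)+1)}(\tau)\big|\le C\delta^{2(J-j)+1}\|f\|.
$$
Multiplying by $\varepsilon^{2j}$ and using (9) gives $|L_1f-L_0f|\le C\delta^{2J+1}\|f\|$ for fixed $\kappa$.

*Step 4: $L_if=0$ whenever $f$ vanishes on $u_i\mathcal W_J$.* Express such an $f$ in the coordinates $\xi$ defined by $x=u_i\sum_e\xi_eh_e$. It becomes the zero polynomial when all but any $J$ of $\xi_2,\dots,\xi_t$ are set to zero. Each of its monomials therefore contains at least $J+1$ distinct variables among $\xi_2,\dots,\xi_t$.

Take indices $d_1,\dots,d_j$, allowing repetition, and substitute
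$$
x=u_\tau\Big(\mathbf 1+\sum_{l=1}^ja_lh_{d_l}\Big).
$$
For $e\ge2$ outside $\{d_1,\dots,d_j\}$, the coordinate $\xi_e$ is a polynomial in $(\tau,a)$ that vanishes at $\tau=i$. Thus $f(x)$ is divisible by $(\tau-i)^{J-j+1}$.

Differentiate twice in each $a_l$ and set $a=0$. This shows that $(\prod_l\partial^2_{u_\tau h_{d_l}}f)(u_\tau)$ is divisible by the same power. By (11), $g_\beta$ is a linear combination of these functions with smooth coefficients. Its derivatives of orders $0,\dots,J-j$ therefore vanish at $\tau=i$, and $L_if=0$.

*Step 5: the functionals are probability measures.* Let $\mathcal P$ be the finite-dimensional space of restrictions to $\mathcal W_J$ of polynomials of degree at most $2J$. Define
$$
\widetilde L_ip=L_if,\qquad\text{where}\quad f(x)=p\Big(\frac{x/u_i-\mathbf 1}{\varepsilon}\Big).
$$
The set $\mathcal W_J$ is invariant under scaling and under adding constants. By Step 4, $\widetilde L_i$ is therefore a well-defined element of the dual space $\mathcal P^*$.

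For this $f$, the chain rule gives
$$
\varepsilon^{2|\beta|}g_\beta(\tau)=\Big(\prod_e\widetilde{\mathcal D}_{e,\tau}^{\beta_e}\,p\Big)\Big(\frac{\kappa(\tau-i)v}{u_i}\Big).
$$
Here $\widetilde{\mathcal D}_{e,\tau}$ is (10) with its $(k,l)$ coefficient divided by $u_i(k)u_i(l)$. The right side is a polynomial in $\tau$ of bounded degree, and its coefficients are continuous in $(\delta,\kappa)$ at $(0,0)$. At that point it equals the constant $(\prod_e\partial_{h_e}^{2\beta_e}p)(0)$.

Every moment of $\zeta$ with an odd exponent is zero. Taylor's formula therefore shows that, as $(\delta,\kappa)\to(0,0)$,
$$
\widetilde L_ip\longrightarrow L_*p:=E\Big[p\Big(\sum_e\zeta_eh_e\Big)\Big],\qquad i=0,1. \tag{12}
$$

The functional $L_*$ is interior to the convex cone in $\mathcal P^*$ generated by evaluations at points of $\mathcal W_J$. Otherwise, a supporting or separating hyperplane would give a nonzero $p\in\mathcal P$ with $p\ge0$ on $\mathcal W_J$ and $L_*p\le0$. By the definition of $\zeta$, this $p$ would vanish on an open subset of each linear space making up $\mathcal W_J$. It would then vanish on all of $\mathcal W_J$, a contradiction.

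Choose a simplex in this cone with $L_*$ in its interior. Its vertices are nonnegative combinations of evaluations at finitely many points $w^{(1)},\dots,w^{(B)}\in\mathcal W_J$, and so is every element of the simplex. By (12), we can fix $\kappa$ so that both $\widetilde L_0$ and $\widetilde L_1$ lie in the simplex for all sufficiently small $\delta$. Then
$$
L_if=\sum_{l=1}^B\pi_{i,l}\,f\big(u_i(\mathbf 1+\varepsilon w^{(l)})\big),\qquad \pi_{i,l}\ge0,\quad\sum_l\pi_{i,l}=L_i1=1 .
$$
This defines $\nu_0$ and $\nu_1$. Property (a) holds because $\varepsilon=\delta/\kappa$, and (b) and (c) were proved in Step 3. There are finitely many schedules of length $t$, so the constants can be chosen independently of $v$. ∎

## C. Remaining proofs

### C.1. Proof of Proposition 2

Take the measures of Lemma S2, and put $\rho_0=1$ and $\rho_1=1+\delta$, so that $u_i(k)=\rho_i^{v_k}$. Decrease $\delta_0$ so that $\delta_0\le1$ and both $x$ and $x/u_i$ lie in $[1/2,2]^t$ on the support of $\nu_i$.

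Let $\Lambda(x)=\lambda\sum_kx_k/t$. In population $i$, draw $x$ from
$$
Z_i^{-1}e^{\Lambda(x)}\nu_i(dx),\qquad Z_i=\int e^{\Lambda}\,d\nu_i\ge1,
$$
and set $W_k=b_k=\lambda x_k/\{t\,u_i(k)\}$. Under each intervention, generate independent Poisson outcomes with the means in Assumption 1. In population 0, use the same outcomes under all interventions, so that Hypothesis 1 holds. Both populations belong to $\mathcal M(\lambda)$.

The observed distribution is $P_i=p_i/Z_i$, where
$$
p_i(y)=\frac{(\lambda/t)^{|y|}}{y!}\int x^y\,d\nu_i. \tag{13}
$$
By Lemma S2(b), $p_0(y)=p_1(y)$ whenever $|y|<s_J$. The constants $Z_i$ cancel on conditioning on $1\le S_t<s_J$. This proves part 1.

For part 2, choose a time $k^*$ with at most $J$ switches on either side. Give every individual the means
$$
\mu_k=\begin{cases}\rho^{\,v_k-v_{k^*}},&k\le k^*,\\(\rho')^{\,v_k-v_{k^*}},&k\ge k^*.\end{cases}
$$
The sequence $\mu_k/\rho^{v_k}$ changes only at switches after $k^*$, and $\mu_k/(\rho')^{v_k}$ changes only at switches before $k^*$. Each is therefore an admissible baseline, and both produce the same observed distribution. ∎

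### C.2. Proof of Proposition 3

*Lower bound.* Use the two populations in (13), whose construction also applies when $J=0$. For $|y|=n\ge s_J$, expand $x^y$ about $\mathbf 1$ to degree $2J$. The Taylor polynomial has norm at most $Cn^{2J}$. By Lemma S2(a), the remainder is at most $Cn^{2J+1}2^n\delta^{2J+1}$ on both supports. Lemma S2(c) then gives
$$
\Big|\int x^y\,d\nu_1-\int x^y\,d\nu_0\Big|\le Cn^{2J+1}2^n\delta^{2J+1}.
$$
Moreover, $\int x^y\,d\nu_0\ge2^{-n}$ and $\sum_{|y|=n}(\lambda/t)^n/y!=\lambda^n/n!$. The terms with $|y|<s_J$ vanish, so
$$
\|\sqrt{p_1}-\sqrt{p_0}\|_2^2\le\sum_y\frac{\{p_1(y)-p_0(y)\}^2}{p_0(y)}
\le C\delta^{4J+2}\sum_{n\ge s_J}\frac{n^{4J+2}(8\lambda)^n}{n!}\le C\delta^{4J+2}\lambda^{s_J}.
$$
Because $Z_i\ge1$, the vector $\sqrt{P_i}$ is the projection of $\sqrt{p_i}$ onto the unit ball of $\ell_2$. Projection does not increase distances, so the same bound holds for $\|\sqrt{P_1}-\sqrt{P_0}\|_2^2$.

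This squared Hellinger distance is subadditive over independent observations, and its square root bounds total variation. Hence
$$
d_{TV}(P_0^{\otimes N},P_1^{\otimes N})\le C(N\lambda^{s_J})^{1/2}\delta^{2J+1}. \tag{14}
$$
Take $\delta=c'r_N$, with $c'\le\delta_0$ small enough that the right side is at most $1/2$. Le Cam's two-point inequality gives
$$
E_0|\tilde\rho-\rho_0|+E_1|\tilde\rho-\rho_1|\ge\delta\{1-d_{TV}(P_0^{\otimes N},P_1^{\otimes N})\}\ge\delta/2,
$$
which proves part 1.

*Upper bound.* Let $P\in\mathcal Q_\rho$ be the distribution of $\overline Y_t$ given $S_t=s_J$. The minimizing distribution $\widehat Q\in\mathcal Q_{\hat\rho}$ satisfies $\|\widehat Q-P\|_1\le2\|\widehat P-P\|_1$. All normalized rates are at least $1/(tM^4)$. Lemma S1, with $j=\lfloor(2J+1)/3\rfloor$, therefore yields
$$
|\hat\rho-\rho|\le C\|\widehat P-P\|_1^{1/(2J+1)}.
$$

The number $n$ of cases with $s_J$ events is $\mathrm{Binomial}(N,\pi)$. Here $\pi\ge c\lambda^{s_J}$, because each individual's total mean lies in $[\lambda/M^2,M^2\lambda]$. The support of $P$ is finite, so $E[\|\widehat P-P\|_1\mid n]\le Cn^{-1/2}$ for $n\ge1$. For $n=0$ the error is at most $M$.

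Using Jensen's inequality twice, together with $E[(1+n)^{-1}]\le(N\pi)^{-1}$, we obtain
$$
E|\hat\rho-\rho|\le C\,E\big[(1+n)^{-1/(4J+2)}\big]\le C\min\{1,(N\pi)^{-1/(4J+2)}\}\le Cr_N .
$$
This proves part 2. ∎

### C.3. Proof of Proposition 4

Hypothesis 1 implies $\rho=1$. Condition on $(U,\overline W_t)$ and on eligibility. The $J+1$ event times are independent, and each is distributed over its interval in proportion to $b_k$.

At least one interval contains no change. Its event is exposed with probability $1/2$, independently of the other events, so the case is odd with probability $1/2$. This probability does not depend on the conditioning variables, and individuals are independent. ∎

### C.4. Proof of Proposition 5

Population 0 satisfies Hypothesis 1. A level-$\alpha$ test therefore has power at most $\alpha+d_{TV}(P_0^{\otimes N},P_1^{\otimes N})$ in population 1, and part 1 follows from (14).

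By Proposition 3 and Markov's inequality, $P(|\hat\rho-\rho|>Cr_N/\alpha)\le\alpha$ throughout $\mathcal M(\lambda)$. Taking $\rho=1$ gives the level in part 2, and the triangle inequality gives the power. ∎
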